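# Second-Order Runge-Kutta Time-Stepping for Differential Variational Inequalities and the M-Matrix Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steffensen's Runge-Kutta scheme for differential variational inequalities (DVIs) keeps the algebraic variable constant on each step and does not locate switching times. We ask when it converges faster than Euler's method. For smooth complementarity problems whose constraint function depends only on time and state, we prove that every tableau of order at least two gives an error $O(h^2)$ at the grid points, provided that the matrix coupling the active constraints is a nonsingular M-matrix. The velocity may jump, and nothing is assumed about the number or type of switches. Among P-matrices this condition is necessary, and the order two is sharp. We then consider affine DVIs with constraint map $d+Dx+Eu$, a constant input matrix $B$ with $DB$ positive definite, and any closed convex set $K$ with interior points. We determine when the error is $o(h)$ for all smooth Lipschitz drifts, uniformly on bounded sets of initial values. This happens exactly if $E=0$ and $K$ is, up to a translation and a subspace, a simplicial cone satisfying the M-matrix condition. The error is then $O(h^2)$.

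**Key words:** *differential variational inequality, Runge-Kutta methods, order of convergence, M-matrix, projected dynamical system*

**Mathematics Subject Classification:** *65L20, 65K15, 90C33, 34A60*

## 1 Introduction

We consider the affine case of the differential variational inequalities of Pang and Stewart [14],

$$\dot x=F(t,x,u):=f(t,x)+B(t,x)u,\qquad u\in\mathcal S(K,\,d+Dx+E\,\cdot\,),\qquad x(0)=x^0, \tag{1.1}$$

on $[0,T]$. Here $x(t)\in\mathbb R^n$, the set $K\subseteq\mathbb R^m$ is closed and convex, and $\mathcal S(K,G)$ consists of all $u\in K$ with $G(u)^T(v-u)\ge0$ for every $v\in K$. Let $(a_{ij},\omega_i)$ be a Butcher tableau with nodes $c_i=\sum_ja_{ij}$, and let $t_k=kh$ with $h=T/N$. Steffensen [18] discretizes (1.1) by

$$\begin{aligned}X_i&=x_k+h\sum_{j}a_{ij}F(t_k+c_jh,X_j,u_{k+1}),\\ x_{k+1}&=x_k+h\sum_{i}\omega_iF(t_k+c_ih,X_i,u_{k+1}),\end{aligned} \tag{1.2}$$

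together with $u_{k+1}\in\mathcal S(K,d+Dx_{k+1}+E\,\cdot\,)$. Thus all stages share one multiplier, and the variational inequality (VI) is imposed only at the end of the step.

For positive definite $E$, convergence along subsequences is proved in [18], without a rate. In the experiments reported there, which concern boundary value problems, a second-order tableau brings only a small gain. This raises the question of the present paper: *for which DVIs does a better tableau raise the order of this scheme?*

One might expect a gain when $E$ is positive definite, since then $\dot x$ is continuous, and none when $E=0$, since then $\dot x$ jumps. It turns out that a gain is possible only for $E=0$. The relevant class consists of the differential complementarity problems

$$\dot x=f(t,x)+B(t,x)u,\qquad 0\le u\perp g(t,x)\ge0,\qquad x(0)=x^0, \tag{1.3}$$

where we also allow $g$ to be nonlinear. For these problems (1.2) is completed by

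$$0\le u_{k+1}\perp g(t_{k+1},x_{k+1})\ge0 . \tag{1.4}$$

The error bounds we know for such problems on a fixed grid, without assumptions on the switching structure, are of order at most one. Lippold [11] and Bastien and Schatzman [2] obtain first order for implicit Euler schemes with a convex constraint. Bernicot and Venel [4] obtain order $1/2$ for a scheme with moving inequality constraints. Higher order is usually recovered by locating the switches or by refining the grid near them [1, 15, 19].

There are indications that more is true. The generalized midpoint rule of Ortiz and Popov [13] in plasticity also uses one multiplier per step, and it is of second order in smooth phases. Pozharskiy, Nurkanović and Diehl [15] observe orders between one and two for fixed-step Radau methods on an example with one constraint. They also note that the multiplier is continuous at a single switch where a constraint is released. We are not aware of a proof of second order through arbitrary switches, or of a description of the problems for which it holds.

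In Section 2 we prove that (1.2), (1.4) is of second order at the grid points if the data are smooth and the active part of $g_xB$ is a nonsingular M-matrix (Theorem 2.8). If the active part is always a P-matrix, this condition is also necessary (Theorem 2.9). In Section 3 we return to (1.1) with constant $B$ and positive definite $DB$. Among all matrices $E$ and all closed convex sets $K$ with interior points, we determine those for which the order exceeds one, uniformly on bounded sets of initial values (Theorem 3.2). Section 4 contains two examples with explicit errors.

### 1.1 Applications

Projected dynamical systems [7, 12] and sweeping processes on $\{x:g(t,x)\ge0\}$ have the form (1.3) with $B=g_x^T$. Our condition then says that the active gradients are linearly independent and have pairwise nonpositive inner products. In other words, the feasible set has no obtuse corner.

This holds for every set given by one smooth inequality with nonvanishing gradient on the boundary, convex or not. It also holds for boxes, standard simplices and their products, which are common strategy sets in the gradient dynamics of Nash games. On such polyhedra we show in addition that the explicit projected Heun method is of second order (Corollary 2.10).

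Open fluid networks [6, 9] give nonsymmetric examples. There $g=x$ and $B=\mathrm{Id}-P^T$, where the routing matrix $P\ge0$ has spectral radius less than one.

## 2 Runge-Kutta Time-Stepping for Complementarity Constraints

A solution of (1.3) is a pair $(x,u)$, with $x$ absolutely continuous and $u$ integrable, that satisfies (1.3) almost everywhere. We write

$$\Omega=\{(t,x):g(t,x)\ge0\},\quad I(t,x)=\{i:g_i(t,x)=0\},\quad q=g_t+g_xf,\quad M=g_xB .$$

A P-matrix is a matrix with positive principal minors. A nonsingular M-matrix is a P-matrix with nonpositive off-diagonal entries, and its inverse is entrywise nonnegative [3, Chapter 6]. Every positive definite matrix, symmetric or not, is a P-matrix. A linear complementarity problem with a P-matrix has exactly one solution [8].

**Assumption 2.1.**

1. $f$, $B$ and $g$ are of class $C^3$ on $\mathbb R\times\mathbb R^n$.
2. The tableau has order at least two, i.e. $\sum_i\omega_i=1$ and $\sum_i\omega_ic_i=\frac12$.
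3. At every point of $\Omega$, the principal submatrix $M_{II}$ with $I=I(t,x)$ is a nonsingular M-matrix.

This assumption is in force up to and including Theorem 2.8. We adjoin $t$ to the state, which changes neither the scheme nor $q$ and $M$. The data are then autonomous, with $q=g'f$ and $M=g'B$.

We fix a solution $(x,u)$ on $[0,T]$ and a compact set $Q\subseteq\Omega$ that contains its trajectory. By $|\cdot|$ we denote the maximum norm, and $\mathbf 1=(1,\dots,1)^T$. Constants $C$ depend only on the data, the tableau, $Q$, $T$ and, where it occurs, a bound $R$ for the discrete multipliers. The stages in (1.2) are those within distance one of $x_k$. For bounded $(x_k,u_{k+1})$ and small $h$ they exist and are unique.

We begin with some consequences of the M-matrix condition.

**Lemma 2.2.** *There are $r,c_0,C>0$ such that the following holds for every $z\in Q$.*

1. *There are an index set $J\supseteq I(z)$ and weights $w_i\in[c_0,C]$, $i\in J$, such that for all $x,x'$ within distance $r$ of $z$ we have $g_j(x)\ge c_0$ for $j\notin J$, and $W=g'(x)B(x')$ satisfies*
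$$W_{ii}w_i-\sum_{j\in J\setminus\{i\}}|W_{ij}|w_j\ge\tfrac12\qquad(i\in J). \tag{2.1}$$
2. *$M_{ij}(z)\le C\,(g_i(z)+g_j(z))$ for all $i\ne j$.*
3. *Let $I=I(z)$, $W=M_{II}(z)$, $a,b\in\mathbb R^I_+$ and $\varepsilon\ge0$. If $(Wa)_i\le(Wb)_i+\varepsilon$ whenever $a_i>0$, then $a\le b+C\varepsilon\mathbf 1$.*

*Proof.* By compactness it suffices to prove the first two parts for $z$ near a given $z^*\in Q$. Take $J=I(z^*)$ and $w=M_{JJ}(z^*)^{-1}\mathbf 1>0$. For $x=x'=z^*$ the left-hand side of (2.1) equals one, so the first part follows by continuity.

The second part is clear near $z^*$ unless $i,j\in J$. In that case we use that $g_J'(z^*)$ has full row rank, so that $g_J$ is part of a local coordinate system. Setting the coordinates $g_i$ and $g_j$ of $z$ to zero gives a point $z'\in\Omega$ with $|z-z'|\le C(g_i(z)+g_j(z))$ and $M_{ij}(z')\le0$. The claim follows because $M$ is locally Lipschitz.

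For the third part, suppose that $\theta=\max_{i\in I}(a_i-b_i)/w_i$ is positive and attained at $i$. Then $a_i>0$. The off-diagonal entries of $W$ are nonpositive, so
$$\varepsilon\ge(W(a-b))_i\ge\theta(Ww_I)_i\ge\theta/2 .\qquad\square$$

Condition (2.1) is preserved under averaging of $W$. We use it as follows. If $0\ne\delta\in\mathbb R^J$ and $|\delta|_w:=\max_{j\in J}|\delta_j|/w_j$ is attained at $i$, then

$$\operatorname{sign}(\delta_i)\,(W_{JJ}\delta)_i\ge\tfrac12|\delta|_w . \tag{2.2}$$

The next two lemmas show that multipliers can only jump upwards, and that constraints can only be left tangentially. They may be viewed as quantitative versions of the monotonicity of fluid networks with constant data [6].

**Lemma 2.3.** *After a modification on a null set, $u$ satisfies the complementarity condition for all $t$, and*
$$|u(t)|\le C,\qquad u(t)\ge u(\sigma)-C(t-\sigma)\mathbf 1\qquad(0\le\sigma\le t\le T).$$
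*In particular, the total variation of $u$ is at most $C$.*

*Proof.* For $z\in Q$ let $v(z)$ be the unique vector that vanishes outside $I=I(z)$ and satisfies
$$0\le v_I\perp q_I(z)+M_{II}(z)v_I\ge0 .$$
Lemma 2.2(3) with $b=0$ gives $|v(z)|\le C$.

The function $y=g(x(\cdot))\ge0$ satisfies $\dot y=q+Mu$ almost everywhere. Moreover, $\dot y_i(t)=0$ at every interior point of differentiability with $y_i(t)=0$. Hence $u(t)=v(x(t))$ almost everywhere, and we redefine $u$ by this formula for all $t$. In particular, $x$ is Lipschitz with constant $C$.

Fix $t$ and put $I=I(x(t))$ and $W=M_{II}(x(t))$. For $\sigma$ close to $t$, the vector $u(\sigma)$ vanishes outside $I$. If $\sigma<t$ is close to $t$ and $u_i(\sigma)>0$, then
$$(Wu_I(\sigma))_i\le-q_i(x(t))+C(t-\sigma)\le(Wu_I(t))_i+C(t-\sigma).$$
By Lemma 2.2(3) there is a constant $C_1$, independent of $t$, with
$$u(\sigma)\le u(t)+C_1(t-\sigma)\mathbf 1\qquad\text{for }\sigma<t\text{ close to }t. \tag{2.3}$$

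Next let $t<T$, and let $b$ be the mean of $u_I$ over $[t,t+\varepsilon]$. Since $y_I(t)=0$, for small $\varepsilon>0$ we have
$$0\le y_I(t+\varepsilon)/\varepsilon\le q_I(x(t))+Wb+C\varepsilon\mathbf 1 .$$
If $u_i(t)>0$, then $(Wu_I(t))_i=-q_i(x(t))\le(Wb)_i+C\varepsilon$. Thus $u_I(t)\le b+C\varepsilon\mathbf 1$, and consequently
$$\limsup_{\sigma\downarrow t}u_i(\sigma)\ge u_i(t)\qquad\text{for all }i. \tag{2.4}$$

Now let $\chi(t)=u_i(t)+C_1t$ and fix $t>0$. Let $\sigma_0$ be the infimum of all $\sigma\in[0,t)$ such that $\chi\le\chi(t)$ on $(\sigma,t]$. Such $\sigma$ exist by (2.3). By (2.4) we have $\chi(\sigma_0)\le\chi(t)$. If $\sigma_0>0$, then (2.3) at $\sigma_0$ contradicts minimality. Hence $\chi$ is nondecreasing. Since $\chi$ is bounded, the bound on the variation follows. $\square$

**Lemma 2.4.** *If $0<\sigma\le t\le T$ and $g_i(x(\sigma))=0$, then $g_i(x(t))\le C(t-\sigma)^2$.*

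*Proof.* Let $y=g(x(\cdot))$. We may assume that $y_i(t)>0$ and that $\sigma$ is the last zero of $y_i$ before $t$. Then $u_i=0$ on $(\sigma,t]$.

The function $p=q(x(\cdot))+M(x(\cdot))u$ equals $\dot y$ almost everywhere, and it has a left limit at $\sigma$ by Lemma 2.3. Since $y_i\ge0=y_i(\sigma)$, we have $p_i(\sigma-)\le0$. For $\tau\in(\sigma,t]$ put $\Delta=u(\tau)-u(\sigma-)$. Then
$$p_i(\tau)\le\sum_jM_{ij}(x(\sigma))\Delta_j+C(\tau-\sigma).$$

If $\Delta_j\le0$, then $|\Delta_j|\le C(\tau-\sigma)$ by Lemma 2.3. If $\Delta_j>0$, then $u_j(\tau)>0$, so $j\ne i$ and $y_j(\tau)=0$. In this case $y_j(\sigma)\le C(\tau-\sigma)$, and Lemma 2.2(2) gives $M_{ij}(x(\sigma))\le C(\tau-\sigma)$. Every term of the sum is therefore at most $C(\tau-\sigma)$. Integration over $[\sigma,t]$ proves the claim. $\square$

We compare the scheme with the grid values of $x$ and the *means* of $u$,
$$\xi_k=x(t_k),\qquad \bar u_{k+1}=\frac1h\int_{t_k}^{t_{k+1}}u\,dt .$$
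Let $\Phi_h(x_k,u_{k+1})$ denote the value $x_{k+1}$ given by (1.2), and put
$$\Psi_h(x,u)=x+hF(x,u)+\tfrac{h^2}2F_x(x,u)F(x,u).$$
By the order conditions and differentiation of the stage equations, we have uniformly on bounded sets
$$\Phi_h=\Psi_h+O(h^3),\qquad\partial_u\Phi_h=hB+O(h^2). \tag{2.5}$$

**Lemma 2.5.** *We have $\sum_{k=0}^{N-1}|\xi_{k+1}-\Psi_h(\xi_k,\bar u_{k+1})|\le Ch^2$. Moreover, $g_i(\xi_k)\le Ch^2$ whenever $\bar u_{k,i}>0$.*

*Proof.* Let $V_k$ be the variation of $u$ on $[t_k,t_{k+1}]$. On this interval $|u-\bar u_{k+1}|\le V_k$, and hence
$$x(t)=\xi_k+(t-t_k)F(\xi_k,\bar u_{k+1})+O(h^2+hV_k). \tag{2.6}$$
As $u-\bar u_{k+1}$ has mean zero,
$$\xi_{k+1}-\xi_k=\int_{t_k}^{t_{k+1}}F(x(t),\bar u_{k+1})\,dt+\int_{t_k}^{t_{k+1}}\big(B(x(t))-B(\xi_k)\big)\big(u(t)-\bar u_{k+1}\big)\,dt .$$
The second integral is $O(h^2V_k)$. By (2.6), the first is $\Psi_h(\xi_k,\bar u_{k+1})-\xi_k+O(h^3+h^2V_k)$. Since $\sum_kV_k\le C$, the first claim follows.

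If $\bar u_{k,i}>0$, then $g_i(x(\cdot))$ has a zero in $(t_{k-1},t_k)$, and Lemma 2.4 applies. $\square$

**Lemma 2.6.** *There is $R_0$ such that for every $R\ge R_0$ and all sufficiently small $h$ the following holds. For each $x\in\Omega$ within distance $r$ of $Q$, there is exactly one $u$ with $|u|\le R$ and $0\le u\perp g(\Phi_h(x,u))\ge0$.*

*Proof.* Choose $z\in Q$ with $|x-z|\le r$, and take $J,w$ from Lemma 2.2. For $|u|\le R$, the function $H(u)=g(\Phi_h(x,u))/h$ satisfies
$$H(u)=g(x)/h+q(x)+M(x)u+O(h),\qquad H'(u)=M(x)+O(h).$$
For small $h$ and $j\notin J$ we have $H_j>0$, which forces $u_j=0$.

Choose $\beta$ with $\beta/2\ge1+|q|$ on the $r$-neighbourhood of $Q$, and let $R_0$ bound all numbers $\beta w_i$. The VI for the continuous map $H_J$ on the compact box $0\le u_J\le\beta w$ has a solution [8, Corollary 2.2.5]. If $u_i=\beta w_i$, then (2.2) gives $H_i(u)\ge1-Ch>0$, which the VI excludes. So no upper bound is attained, and $u$ solves the complementarity problem.

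Let $u\ne u'$ be two solutions, and let $|u_J-u_J'|_w$ be attained at $i$, say with $u_i>u_i'$. Then $H_i(u)=0\le H_i(u')$. On the other hand, (2.2) gives $H_i(u)-H_i(u')\ge(\frac12-Ch)|u_J-u'_J|_w>0$, a contradiction. $\square$

The following stability estimate shows that a violation of complementarity is not accumulated over the steps. Its proof is a localized, discrete form of the maximum-norm argument that goes back to Harrison and Reiman [9].

**Proposition 2.7.** *For every $R>0$ there are $C,\varepsilon_0>0$ with the following property. Let $l\le N$, $\eta\ge0$ and $x_0=x(0)$. For $1\le k\le l$, let $x_k$ and $u_k$ satisfy*
$$0\le u_k\le R\mathbf 1,\qquad g(x_k)\ge-\eta\mathbf 1,\qquad g_i(x_k)\le\eta\ \text{ whenever }u_{k,i}>0 .$$
*If*
$$\varepsilon:=h^2+\eta+\sum_{k<l}|x_{k+1}-\Psi_h(x_k,u_{k+1})|\le\varepsilon_0,$$
*then*
$$|x_k-\xi_k|+\Big|h\sum_{j=1}^k(u_j-\bar u_j)\Big|\le C\varepsilon\qquad(0\le k\le l).$$

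*Proof.* Put
$$e_k=x_k-\xi_k,\qquad\delta_k=h\sum_{j=1}^k(u_j-\bar u_j),\qquad\zeta_k=e_k-B(\xi_k)\delta_k,\qquad Z_k=\max_{j\le k}|\zeta_j| .$$
We first estimate $\zeta$ in terms of $\delta$, and then $\delta$ in terms of $\zeta$. Until the last paragraph we assume that $|e_k|\le r/2$ for all $k\le l$.

Subtracting the relations for $x_{k+1}$ and $\xi_{k+1}$ gives
$$e_{k+1}-e_k=B(\xi_k)(\delta_{k+1}-\delta_k)+O\big(h|e_k|+h|\delta_{k+1}-\delta_k|\big)+\rho_k ,$$
where $\sum_k|\rho_k|\le C\varepsilon$ by Lemma 2.5. Since $|B(\xi_{k+1})-B(\xi_k)|\le Ch$, it follows that
$$|\zeta_{k+1}-\zeta_k|\le Ch\big(|\zeta_k|+|\delta_k|+|\delta_{k+1}|\big)+|\rho_k| . \tag{2.7}$$

We claim that
$$|\delta_k|\le C(Z_k+\varepsilon). \tag{2.8}$$
Divide $\{0,\dots,l\}$ into consecutive blocks $\{k_0,\dots,k_1\}$, overlapping in their endpoints, on which $|\xi_k-\xi_{k_0}|\le r/2$. As $x$ is Lipschitz, at most $C$ blocks are needed for small $h$.

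Consider one block and take $J,w$ for $z=\xi_{k_0}$. For $j\notin J$, both $g_j(x_k)$ and $g_j(\xi_k)$ are at least $c_0$. If $\varepsilon_0$ is small, the hypothesis and Lemma 2.5 imply $u_{k,j}=\bar u_{k,j}=0$ for $k_0<k\le k_1$. So $\delta_{k,j}$ is constant on the block. With $W_k=\int_0^1g'(\xi_k+\theta e_k)\,d\theta\;B(\xi_k)$, which satisfies (2.1), we obtain
$$g_J(x_k)-g_J(\xi_k)=(W_k)_{JJ}\,\delta_{k,J}+O\big(|\delta_{k_0}|+|\zeta_k|\big). \tag{2.9}$$

Fix $k$ in the block. Let $\kappa$ be the first index at which $|\delta_{j,J}|_w$ attains its maximum over $k_0\le j\le k$. Suppose that $\kappa>k_0$, and let $i$ be a component at which $|\delta_{\kappa,J}|_w$ is attained. Then $|\delta_{\kappa,i}|>|\delta_{\kappa-1,i}|$, so $u_{\kappa,i}-\bar u_{\kappa,i}$ has the sign of $\delta_{\kappa,i}$.

- If this sign is positive, then $u_{\kappa,i}>0$, and $g_i(x_\kappa)-g_i(\xi_\kappa)\le\eta$.
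- If it is negative, then $\bar u_{\kappa,i}>0$, and $g_i(\xi_\kappa)-g_i(x_\kappa)\le Ch^2+\eta$ by Lemma 2.5.

In both cases (2.2) and (2.9) give $|\delta_{\kappa,J}|_w\le C(\varepsilon+Z_k+|\delta_{k_0}|)$. This bound is trivial for $\kappa=k_0$. Hence $|\delta_k|\le C(\varepsilon+Z_k+|\delta_{k_0}|)$ on the block. Since $\delta_0=0$ and the number of blocks is bounded, (2.8) follows.

By (2.7) and (2.8),
$$Z_{k+1}\le Z_k+Ch(Z_{k+1}+\varepsilon)+|\rho_k| .$$
The discrete Gronwall lemma gives $Z_k\le C\varepsilon$, and therefore $|\delta_k|+|e_k|\le C\varepsilon$.

It remains to remove the provisional assumption. If $|e_j|\le r/2$ for $j\le k<l$, then the above argument with $l$ replaced by $k$ gives $|e_k|\le C\varepsilon$. Hence $|e_{k+1}|\le C(\varepsilon+h)\le r/2$ for small $\varepsilon_0$. Induction from $e_0=0$ completes the proof. $\square$

We can now state the convergence theorem. Let $x^h$ be the piecewise linear interpolant of the $x_k$, and let $u^h=u_{k+1}$ on $(t_k,t_{k+1}]$.

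**Theorem 2.8.** *Let Assumption 2.1 hold, let $(x,u)$ solve (1.3) on $[0,T]$, and let $R\ge R_0$. For all sufficiently small $h$, the scheme (1.2), (1.4) with $x_0=x^0$ has exactly one solution with $|u_k|\le R$. It satisfies*
$$\max_k|x_k-x(t_k)|+\|x^h-x\|_{L^1}\le Ch^2,\qquad\max_k|u_k-\bar u_k|+\|u^h-u\|_{L^1}\le Ch .$$
*The constant and the step size bound are uniform for all solutions with trajectory in $Q$.*

*Proof.* Suppose that the first $l$ steps have been constructed. By (2.5), Proposition 2.7 applies with $\eta=0$ and $\varepsilon\le Ch^2$. Thus $x_l\in\Omega$ lies within distance $r$ of $Q$, and Lemma 2.6 provides a unique next step. This proves existence and uniqueness.

Proposition 2.7 with $l=N$ gives the bound on $x_k-x(t_k)$, and also $|u_k-\bar u_k|=|\delta_k-\delta_{k-1}|/h\le Ch$. On $[t_k,t_{k+1}]$ we then have $|u^h-u|\le Ch+V_k$ and, by (2.6), $|x^h-x|\le C(h^2+hV_k)$. Integration and $\sum_kV_k\le C$ give the $L^1$ bounds. $\square$

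Next we show that the sign condition in Assumption 2.1 cannot be dropped, even at a single point.

**Theorem 2.9.** *Let $B$, $g$ and the tableau satisfy parts 1 and 2 of Assumption 2.1. Suppose that $M_{II}$ is a P-matrix at every point of $\Omega$, but that part 3 fails. Then there are a constant vector $f$, a time interval and a solution of (1.3) on this interval with the following property. For every $R$ there is $c>0$ such that, for all large odd $N$, every discrete solution with the same initial value and $|u_k|\le R$ satisfies*
$$\max_k|x_k-x(t_k)|\ge ch .$$

*Proof.* After relabelling, there is a point $(t^*,x^*)\in\Omega$ at which the constraints 1 and 2 are active and $M_{12}>0$. The active $g_i$ are part of a local coordinate system, so by moving the point slightly we may assume that $I(t^*,x^*)=\{1,2\}$. Let $W$ be the corresponding $2\times2$ block of $M(t^*,x^*)$.

Choose $\beta>0$ so large that both components of $p=W(-1,\beta)^T$ are positive. The first two rows of $g_x(t^*,x^*)$ are independent. Hence we can choose a constant $f$ such that at $(t^*,x^*)$
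$$q_I+W\begin{pmatrix}1\\0\end{pmatrix}=\begin{pmatrix}0\\-p_2\end{pmatrix},\qquad\text{and consequently}\qquad q_I+W\begin{pmatrix}0\\\beta\end{pmatrix}=\begin{pmatrix}p_1\\0\end{pmatrix}.$$

Starting from $(t^*,x^*)$, solve the differential equation backwards with $u_1=-q_1/M_{11}$, and forwards with $u_2=-q_2/M_{22}$, all other multipliers being zero. For small $\tau$ this gives a solution of (1.3) on $[t^*-\tau,t^*+\tau]$. It satisfies $u_1\ge\frac12$ before $t^*$, and $g_1\ge p_1(t-t^*)/2$ after $t^*$.

For odd $N$, the time $t^*$ is the midpoint of a step $[t_k,t_{k+1}]$. Therefore $\bar u_{k+1,1}\ge\frac14$ and $g_1(\xi_{k+1})\ge p_1h/4$. Write $e_k=x_k-\xi_k$. We may assume that $|e_k|,|e_{k+1}|\le h$.

If $u_{k+1,1}>0$, then $g_1(x_{k+1})=0$, which gives $|e_{k+1}|\ge ch$. If $u_{k+1,1}=0$, we use
$$e_{k+1}-e_k=hB(t^*,x^*)(u_{k+1}-\bar u_{k+1})+O(h^2).$$
The vector $u_{k+1}-\bar u_{k+1}$ vanishes outside $\{1,2\}$ and has norm at least $\frac14$. Since $W$ is nonsingular, the first two columns of $B(t^*,x^*)$ are independent. Hence $|e_{k+1}-e_k|\ge ch$. $\square$

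Proposition 2.7 is not tied to the form (1.2). We apply it to the Heun-type iteration for projected dynamical systems [7, 12]. Here $\Pi$ denotes Euclidean projection and $\mathcal T_P(x)$ the tangent cone.

**Corollary 2.10.** *Let $P=\{x:d+Dx\ge0\}$ have interior points, and let the rows $D_i$ be nonzero with $D_iD_j^T\le0$ for $i\ne j$. Let $f\in C^3(\mathbb R^n,\mathbb R^n)$ be Lipschitz, and let $x:[0,T]\to P$ solve $\dot x=\Pi_{\mathcal T_P(x)}f(x)$. Then the iterates*
$$\tilde x=\Pi_P\big(x_k+hf(x_k)\big),\qquad x_{k+1}=\Pi_P\Big(x_k+\tfrac h2\big(f(x_k)+f(\tilde x)\big)\Big),\qquad x_0=x(0),$$
*satisfy $\max_k|x_k-x(t_k)|\le Ch^2$.*

*Proof.* The rows active at a point $z\in P$ are independent. Indeed, write a linear relation as $v=\sum_{i\in A}\alpha_iD_i=\sum_{j\in A'}\alpha_jD_j$, with disjoint index sets and positive coefficients. Then $vv^T\le0$, so $v=0$. Multiplication by $z^\circ-z$, with $z^\circ$ an interior point of $P$, shows that $A$ and $A'$ are empty.

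Thus $x$ solves (1.3) with $g=d+Dx$ and $B=D^T$, and Assumption 2.1(3) holds. The optimality conditions of the two projections give multipliers with
$$\tilde x=x_k+hF(x_k,\tilde u),\qquad x_{k+1}=x_k+\tfrac h2\big(f(x_k)+f(\tilde x)\big)+hD^Tu_{k+1},$$
where $u_{k+1}$ satisfies (1.4). Since $|x_{k+1}-x_k|\le Ch(1+|x_k|)$, the iterates are bounded. So are the vectors $D^Tu_{k+1}$ and, by independence, the $u_{k+1}$.

The map $\Pi_P-\mathrm{Id}$ is nonexpansive, so $|D^T(u_{k+1}-\tilde u)|\le C|f(\tilde x)-f(x_k)|\le Ch$. Hence $\tilde x=x_k+hF(x_k,u_{k+1})+O(h^2)$, and Taylor expansion gives $x_{k+1}=\Psi_h(x_k,u_{k+1})+O(h^3)$. Proposition 2.7 now applies. $\square$

**Remark 2.11.** The semismooth Newton analysis in [18] requires $E$ to be strictly diagonally dominant, which excludes $E=0$. In our setting (2.1) takes over this role. With $H$ as in Lemma 2.6, a step amounts to solving $\min(u,H(u))=0$. At the solution, every element of the generalized Jacobian has the form $\mathrm{Id}-\Lambda+\Lambda H'(u)$, where $\Lambda$ is diagonal with entries in $[0,1]$ that vanish outside $J$. For small $h$, its $J$-block is strictly diagonally dominant with respect to the weights $w$. The matrix is therefore nonsingular, and the semismooth Newton method converges locally superlinearly [16].

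## 3 Classification for Affine DVIs

We return to (1.1) with $T=1$ and a tableau of order at least two. Throughout this section:

- $K$ is closed and convex and has interior points;
- $B$ is constant, and $M=DB$ is positive definite but not necessarily symmetric;
- $d$ and $E$ are arbitrary.

We call $f$ *admissible* if it is of class $C^3$ and Lipschitz on $\mathbb R\times\mathbb R^n$. A solution is a pair $(x,u)$, with $x$ absolutely continuous and $u\in L^2$, that satisfies (1.1) almost everywhere. We measure the error by
$$\mathcal E_h(f,\rho)=\sup_{|x(0)|\le\rho}\ \inf_{(x_k)}\ \max_k|x_k-x(t_k)| .$$
The supremum runs over all solutions with $|x(0)|\le\rho$. The infimum runs over all discrete solutions with $x_0=x(0)$, and it is $+\infty$ if there is none. Lower bounds for $\mathcal E_h$ thus hold even for the most favourable choice of discrete solution.

For $E=0$ and constant $f$, the variable $y=d+Dx$ satisfies
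$$\dot y=q+Mu,\qquad u\in\mathcal S(K,y), \tag{3.1}$$
where $q=Df$ and $\mathcal S(K,y)$ is the set of minimizers of $y^Tu$ over $K$. For this problem every tableau gives the implicit Euler method. Its steps are uniquely solvable, because a strongly monotone continuous VI on a nonempty closed convex set has exactly one solution [8, Theorem 2.3.3]. Put
$$\varphi(y)=\sup_{u\in K}(-y^Tu),\qquad Y=\{y:\varphi(y)<\infty\}.$$
We need the following existence statement, which is obtained by the usual compactness argument (cf. [14, 18]).

**Lemma 3.1.** *For every $q\in\mathbb R^m$ and $y_0\in Y$, problem (3.1) has a solution on $[0,\infty)$ with $y(0)=y_0$ and $u\in L^2_{\rm loc}$.*

*Proof.* A translation of $K$ only changes $q$, so we may assume that $0\in K$ and hence $\varphi\ge0$. The implicit Euler iterates satisfy
$$\varphi(y_{k+1})=-y_{k+1}^Tu_{k+1}\le\varphi(y_k)-h\,u_{k+1}^T(q+Mu_{k+1}).$$
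By summation, the piecewise constant functions $u^h$ are bounded in $L^2$ on every bounded interval. Along a subsequence they converge weakly on each such interval to a function $u$, which has values in $K$ by convexity. The piecewise constant interpolants $y^h$ of the $y_{k+1}$ converge locally uniformly to $y(t)=y_0+tq+M\int_0^tu$.

For $v\in K$ and $0\le a<b$, the inequality $\int_a^b(y^h)^T(v-u^h)\,dt\ge0$ passes to the limit. Letting $v$ run through a countable dense subset of $K$ gives $u(t)\in\mathcal S(K,y(t))$ almost everywhere. $\square$

**Theorem 3.2.** *Under the assumptions of this section, the following statements are equivalent.*

1. *$\mathcal E_h(f,\rho)=o(h)$ for every admissible $f$ and every $\rho>0$.*
2. *$\mathcal E_h(f,\rho)=O(h^2)$ for every admissible $f$ and every $\rho>0$.*
3. *$E=0$, and $K=a+L+\operatorname{cone}(\nu_1,\dots,\nu_p)$ for a vector $a$, a subspace $L$ and linearly independent vectors $\nu_1,\dots,\nu_p$, $p\ge0$, such that*
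$$\ell^TM\nu_j=0\quad(\ell\in L,\ 1\le j\le p),\qquad\nu_i^TM\nu_j\le0\quad(i\ne j).$$

*In this case the discrete solution is unique for small $h$.*

*Proof.* Clearly 2 implies 1. We first deduce 2 from 3 by a reduction to Section 2. We then assume 1 and show in turn that $E=0$, that one implicit Euler step is exact for (3.1), that $K$ is a translated cone, and that this cone has the stated form.

*Step 1: 3 implies 2.* Replacing $f$ by $f+Ba$, we may assume that $a=0$. Let the columns of $U$ form a basis of $L$, let $V=(\nu_1,\dots,\nu_p)$, and write $u=U\lambda+V\mu$. With $y=d+Dx$, the VI reads
$$U^Ty=0,\qquad0\le\mu\perp V^Ty\ge0 .$$
Differentiating the first relation and using $U^TMV=0$ gives
$$\lambda=\lambda^*(t,x):=-(U^TMU)^{-1}U^TDf(t,x).$$
Hence $(x,\mu)$ solves (1.3) with the data
$$\tilde f=f+BU\lambda^*,\qquad\tilde B=BV,\qquad g=V^T(d+Dx).$$
The matrix $V^TMV$ is positive definite with nonpositive off-diagonal entries, so Assumption 2.1 holds. From $\mu^T\frac{d}{dt}g(x(t))=0$ almost everywhere we get $|\mu|\le C(1+|x|)$. By Gronwall's lemma, all trajectories with $|x(0)|\le\rho$ lie in one compact set $Q$.

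For small $h$, the stages in (1.2) are uniquely determined and are Lipschitz functions of $u_{k+1}$ with constant $Ch$. Write $f_i=f(t_k+c_ih,X_i)$ and $y_k=d+Dx_k$. The step is the VI on $K$ for the map
$$u\mapsto y_k/h+Mu+D\sum_i\omega_if_i .$$
This map is strongly monotone for small $h$, so the step has exactly one solution.

Since $K$ is a cone, $u_{k+1}^Ty_{k+1}=0\le u_{k+1}^Ty_k$. Therefore $u_{k+1}^T(Mu_{k+1}+D\sum_i\omega_if_i)\le0$, which gives $|u_{k+1}|\le C(1+|x_k|)$ for small $h$. Hence all $x_k$ and $u_k$ are uniformly bounded.

From $U^Ty_k=U^Ty_{k+1}=0$ we obtain
$$\lambda_{k+1}=\sum_i\omega_i\lambda^*(t_k+c_ih,X_i)=\lambda^*(t_k,x_k)+O(h).$$
With $\tilde F=\tilde f+\tilde B\mu$, it follows that
$$x_{k+1}=x_k+h\sum_i\omega_i\tilde F(t_k+c_ih,X_i,\mu_{k+1}),\qquad X_i=x_k+c_ih\tilde F(t_k,x_k,\mu_{k+1})+O(h^2).$$
By the order conditions, $x_{k+1}$ differs by $O(h^3)$ from the map $\Psi_h$ of the reduced problem. Proposition 2.7 gives statement 2.

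*Step 2: $E=0$.* From now on we assume statement 1. Let $u(t)=u^0+tv$ lie in the interior of $K$ for $t\in[0,1]$. Since $D$ is surjective, there is an affine function $x(t)$ with $d+Dx(t)+Eu(t)=0$. The pair $(x,u)$ solves (1.1) for the admissible drift $f(t)=\dot x-Bu(t)$.

Choose discrete solutions whose errors $e_k=x_k-x(t_k)$ are uniformly $o(h)$. The tableau integrates $f$ exactly, so
$$D(e_{k+1}-e_k)=hM\big(u_{k+1}-u(t_k+h/2)\big). \tag{3.2}$$
For small $h$ all $u_{k+1}$ are therefore interior points of $K$. The discrete VI then gives
$$De_{k+1}+E\big(u_{k+1}-u(t_{k+1})\big)=0 .$$
Multiplying by $h$, summing over $k$ and using (3.2), we find
$$\tfrac h2Ev=h\sum_{k=1}^NDe_k+EM^{-1}De_N=o(h).$$
Thus $Ev=0$. As $v$ can be any sufficiently short vector, $E=0$.

*Step 3: exactness.* Let $q\in\mathbb R^m$ and $y_0\in Y$, and let $(y,u)$ be a solution from Lemma 3.1. Let $(\hat y,\hat u)$ be the implicit Euler step of length one, that is,
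$$\hat y=y_0+q+M\hat u,\qquad\hat u\in\mathcal S(K,\hat y).$$
The set $\mathcal S(K,y)$ is unchanged when $y$ is multiplied by a positive number. Hence $(hy(t/h),u(t/h))$ also solves (3.1), and its first Euler step of length $h$ is $h\hat y$.

Since $D$ is surjective, these solutions lift to solutions of (1.1) with one constant drift $f$, where $Df=q$, and with bounded initial values. Statement 1 at the first grid point gives $h|\hat y-y(1)|=o(h)$. Therefore $\hat y=y(1)$, and
$$\int_0^1u\,dt=\hat u . \tag{3.3}$$

*Step 4: $K$ is a translated cone.* Let $L$ be the lineality space of $K$, and let
$$L'=\{v:\ell^TMv=0\text{ for all }\ell\in L\}.$$
Positive definiteness gives $\mathbb R^m=L\oplus L'$. So $K=L+K'$, where $K'=K\cap L'$ contains no line. Such a set has an extreme point $a$ [17, Corollary 18.5.3]. A translation of $K$ is absorbed by $q$, so we may assume that $a=0$. Note also that $Y\subseteq L^\perp$.

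Given $y_0\in Y$ and $\nu\in K'$, we choose $q=-y_0-M\nu$. Then $\hat y=0$ and $\hat u=\nu$. Both $q$ and $y(t)$ lie in $L^\perp$, so $Mu(t)\in L^\perp$, that is, $u(t)\in K'$ almost everywhere. Moreover,
$$y(t)=(1-t)y_0+M\Big(\int_0^tu-t\nu\Big),\qquad\int_0^1u\,dt=\nu . \tag{3.4}$$

If $\nu$ lies in a face of $K'$, then so does $u(t)$ for almost all $t\in[0,1]$. Indeed, $\nu$ is a proper convex combination of the means of $u$ over any short interval and over its complement. Both means belong to $K'$ and hence to the face. Faces are closed, so the assertion follows by Lebesgue differentiation.

Taking $\nu=0$ gives $u=0$ and $y(t)=(1-t)y_0$ on $[0,1]$. Thus $0\in\mathcal S(K,y_0)$, which means that $\varphi(y_0)=0$. This holds for every $y_0\in Y$. By the separation theorem,
$$K=\{u:y^Tu\ge0\text{ for all }y\in Y\}.$$
So $K$ is a cone, $Y$ is its dual cone, and $K'$ is a pointed cone.

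*Step 5: the extreme rays.* Let $\nu$ generate an extreme ray of $K'$. In (3.4), $u(t)$ is then a nonnegative multiple of $\nu$ almost everywhere, and a positive multiple on a set of positive measure. At almost every time $t<1$ in this set,
$$\nu^Ty(t)=0,\qquad y(t)\in Y,\qquad y(t)/(1-t)\in y_0+\mathbb R\,M\nu .$$
Consequently,
$$y_0-\frac{\nu^Ty_0}{\nu^TM\nu}\,M\nu\in Y\qquad\text{for all }y_0\in Y .$$

Let $\nu'$ generate another extreme ray, and put $\gamma=\nu'^TM\nu/\nu^TM\nu$. Multiplying the last relation by $\nu'^T$ gives $(\nu'-\gamma\nu)^Ty_0\ge0$ for all $y_0\in Y$. Hence $\nu'-\gamma\nu\in K\cap L'=K'$. If $\gamma>0$, this contradicts the extremality of $\nu'$. Therefore $\nu'^TM\nu\le0$.

Finally, generators of distinct extreme rays are linearly independent. For if $v=\sum_{i\in A}\alpha_i\nu_i=\sum_{j\in A'}\alpha_j\nu_j$ with disjoint finite index sets and positive coefficients, then $v^TMv\le0$. So $v=0$, and pointedness forces $A=A'=\emptyset$. There are thus only finitely many extreme rays. They generate $K'$ [17, Theorem 18.5], which proves statement 3. $\square$

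**Remark 3.3.** In the setting of this section, no tableau of order at least two raises the order above one if $E\ne0$. The same holds if $K$ is a bounded box, as in [18], or a nonpolyhedral cone such as the Lorentz cone in dimension at least three. For $K=\mathbb R^m_+$, the scheme is of second order exactly if $E=0$ and $DB$ is an M-matrix. Step 3 uses the uniformity in the initial value, whereas Step 2 and Theorem 2.9 use one fixed solution.

**Remark 3.4.** The exactness property in Step 3 has been studied for gradient flows of absolutely one-homogeneous functionals. Bungert, Burger, Chambolle and Novaga [5, Theorem 4.5] give a sufficient condition for such a flow to coincide with one implicit step. Steps 4 and 5 show how restrictive the property becomes when it is required for every constant forcing. For $M=\mathrm{Id}$ and $L=\{0\}$, the dual cones $Y$ that arise are the isotone projection cones of Isac and Németh [10].

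## 4 Examples

Both examples can be evaluated in closed form, for every tableau of order at least two. We take $T=1$.

### 4.1 Example 1

Consider
$$\dot x=f(t)+u,\qquad0\le u\perp x\ge0,\qquad x(0)=0 .$$
For $f(t)=t-\frac12$, the constraint is released at $t=\frac12$ and $x(1)=\frac18$. The scheme reads
$$x_{k+1}=\max\{0,\ x_k+h(t_k+h/2-1/2)\}.$$
For odd $N$, the iterates vanish up to the time $(1+h)/2$, and so
$$x_N=\int_{(1+h)/2}^1\big(t-\tfrac12\big)\,dt=\frac18-\frac{h^2}8 .$$
Thus the order in Theorem 2.8 cannot be improved by any tableau.

The same equation shows that the theorem covers infinitely many velocity jumps. Let $\psi$ be smooth and supported in $[0,1]$, positive on $(0,\frac12)$ and negative on $(\frac12,1)$, with $\int\psi<0$. Then
$$f(t)=\sum_{j\ge1}e^{-2^j}\psi(2^jt-1)$$
is smooth. On each interval $[2^{-j},2^{1-j}]$, the state leaves zero and returns with nonzero velocity. The error at the grid points is still $O(h^2)$.

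### 4.2 Example 2

Consider
$$\dot x=\begin{pmatrix}-1\\-4\end{pmatrix}+\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix}u,\qquad0\le u\perp x\ge0,\qquad x(0)=\begin{pmatrix}0\\7/4\end{pmatrix},$$
with $|\sigma|<1$. For $\sigma\le0$, Theorem 2.8 applies.

For $\sigma=\frac12$, the solution moves along the second axis with $u=(1,0)^T$ and reaches the origin at $t=\frac12$. It continues as $x(t)=(t-\frac12,0)^T$ with $u=(0,4)^T$. The first constraint is thus left with positive speed, which Lemma 2.4 excludes for M-matrices.

For odd $N$, the scheme is exact up to $t_k=(1-h)/2$, where $x_k=(0,7h/4)^T$. The next step has $u_{k+1}=(0,9/4)^T$ and $x_{k+1}=(h/8,0)^T$, whereas $x(t_{k+1})=(h/2,0)^T$. All later increments are exact. The final error is therefore $3h/8$.

## Summary and Outlook

We have shown that Runge-Kutta time-stepping with one multiplier per step is of second order at the grid points for smooth complementarity problems that satisfy the M-matrix condition, whatever their switching structure. The reason is that the multipliers can only jump upwards, so that constraints are left tangentially. For affine DVIs with constant $B$, positive definite $DB$ and $K$ with interior points, these are, up to a change of the multiplier and additional equality constraints, the only problems on which the scheme is uniformly better than first order.

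Our constants depend on derivatives of $f$, so the estimates are not uniform for stiff problems such as discretized parabolic obstacle problems. We have also not treated singular matrices $DB$ in the classification, nor the boundary value problems that arise from differential Nash games.

## References

[1] V. Acary, Higher order event capturing time-stepping schemes for nonsmooth multibody systems with unilateral constraints and impacts, *Appl. Numer. Math.* 62 (2012) 1259–1275.

[2] J. Bastien and M. Schatzman, Numerical precision for differential inclusions with uniqueness, *ESAIM: M2AN* 36 (2002) 427–460.

[3] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] F. Bernicot and J. Venel, Convergence order of a numerical scheme for sweeping process, *SIAM J. Control Optim.* 51 (2013) 3075–3092.

[5] L. Bungert, M. Burger, A. Chambolle and M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, *Anal. PDE* 14 (2021) 823–860; arXiv:1901.06979.

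[6] H. Chen and A. Mandelbaum, Discrete flow networks: bottleneck analysis and fluid approximations, *Math. Oper. Res.* 16 (1991) 408–446.

[7] P. Dupuis and A. Nagurney, Dynamical systems and variational inequalities, *Ann. Oper. Res.* 44 (1993) 7–42.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] J.M. Harrison and M.I. Reiman, Reflected Brownian motion on an orthant, *Ann. Probab.* 9 (1981) 302–308.

[10] G. Isac and A.B. Németh, Monotonicity of metric projections onto positive cones of ordered Euclidean spaces, *Arch. Math.* 46 (1986) 568–576.

[11] G. Lippold, Error estimates for the implicit Euler approximation of an evolution inequality, *Nonlinear Anal.* 15 (1990) 1077–1089.

[12] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*, Kluwer, Boston, 1996.

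[13] M. Ortiz and E.P. Popov, Accuracy and stability of integration algorithms for elastoplastic constitutive relations, *Int. J. Numer. Methods Eng.* 21 (1985) 1561–1576.

[14] J.-S. Pang and D.E. Stewart, Differential variational inequalities, *Math. Program.* 113 (2008) 345–424.

[15] A. Pozharskiy, A. Nurkanović and M. Diehl, Finite elements with switch detection for numerical optimal control of projected dynamical systems, arXiv:2404.05367, 2024.

[16] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[17] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] S. Steffensen, Semismooth Newton method for affine differential variational inequalities, *Pac. J. Optim.* 9 (2013) 323–343.

[19] D.E. Stewart, A high accuracy method for solving ODEs with discontinuous right-hand side, *Numer. Math.* 58 (1990) 299–328.
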